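\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, cite, geometry}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\range}{range}
\newcommand{\iprod}[2]{\left\langle {#1}, {#2} \right\rangle}

\title{Few quadrics are enough:\\ short descriptions of sets with prescribed facial dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roshchina and Tun\c{c}el proved that every nonempty $I\subseteq\{0,\dots,n\}$ is the set of face dimensions of the solution set of $|I|-1$ convex quadratic inequalities. We show that $(\log n)^{O(\log\log n)}$ inequalities always suffice, while retaining the ambient dimension, facial exposedness and compactness of their construction. We also show that some sets require $(\log n)^{\Omega(\log\log\log n)}$ inequalities, so no polylogarithmic bound is possible. Finally, we find the exact minimum for the face dimensions of the real and complex positive semidefinite cones.
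\end{abstract}

{\bf MSC:} 90C22, 90C25, 52A20

\section{Introduction}

The dimensions of the faces of a feasible region govern how large the optimal sets of linear objectives can be. For a polyhedron these dimensions form an interval of integers, whereas in second-order cone and semidefinite programming they may have gaps. This paper concerns the number of constraints needed to produce an arbitrary pattern of gaps.

A \emph{face} of a convex set $S$ is a convex subset that contains the endpoints of every segment of $S$ whose relative interior it meets. The set $S$ is \emph{facially exposed} if each nonempty proper face is its intersection with a supporting hyperplane. The \emph{facial dimension signature} of $S$ is the set of dimensions of its nonempty faces. We write $q(I)$ for the least number of convex quadratic inequalities whose solution set, in a space of any dimension, has signature $I$. Throughout, $\log$ is the binary logarithm.

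Roshchina, Sang and Yost \cite{RSY} realised every finite set of nonnegative integers containing zero as the signature of a compact convex set. Roshchina and Tun\c{c}el \cite[Theorem~1.1]{RT} proved that every nonempty finite set $I$ of nonnegative integers is the signature of a facially exposed subset of $\R^{\max I}$ that is defined by $|I|-1$ convex quadratic inequalities and is compact if $0\in I$. They obtained savings when $I$ is a sumset. For indecomposable sets such as $\{0\}\cup\{i: n/2<i\le n\}$, however, their bound is linear in $n$. Ma and Sun \cite{MS} have since settled two questions of \cite{RT} about polars. We know of no subsequent improvement of the bound on $q(I)$. Our main result replaces the linear worst-case bound by a quasi-polylogarithmic one.

\begin{theorem}[Few quadrics are enough]\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $I$ be a nonempty finite set of nonnegative integers and let $n\ge\max\{4,\max I-\min I\}$. Then $I$ is the signature of a closed convex set $S\subseteq\R^{\max I}$ such that
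\begin{enumerate}
\item $S$ is facially exposed;
\item $S$ is defined by at most $\min\{|I|-1,\ (\log n)^{C\log\log n}\}$ convex quadratic inequalities;
\item $S$ is compact if $0\in I$.
\end{enumerate}
\end{theorem}

In particular, the set consisting of zero and the first $k$ primes needs only $(\log k)^{O(\log\log k)}$ inequalities. Whether one can do better than $k$ for this set was asked in \cite[Section~4.1]{RT}. The two other problems of that section ask for $q(I)$ when $I$ consists of the squares or of the triangular numbers. We solve both exactly in Theorem~\ref{thm:psd}.

The lower bound of \cite[Theorem~1.2]{RT} never exceeds $\lceil\log(n+1)\rceil$ for $I\subseteq\{0,\dots,n\}$. One might therefore hope for a logarithmic, or at least polylogarithmic, bound in Theorem~\ref{thm:upper}. Our second result rules this out.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every sufficiently large $n$, some $I\subseteq\{0,\dots,n\}$ satisfies
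\[
q(I)\ge(\log n)^{c\log\log\log n}.
\]
\end{theorem}

Both proofs borrow from \emph{priority encoding transmission}, due to Albanese, Bl\"omer, Edmonds, Luby and Sudan \cite{PET}; see also Roche, Yeung and Hau \cite{RYH}. There a message is spread over packets so that any $i$ packets determine an initial part of it whose length grows with $i$. Our labelling of inequalities adapts their encoding, and the last step of our lower bound adapts their entropy argument.

Section~\ref{sec:general} presents the construction and proves Theorem~\ref{thm:upper}. Section~\ref{sec:optimal} treats the semidefinite signatures and proves Theorem~\ref{thm:lower}. Section~\ref{sec:open} lists the remaining questions.

\section{General construction}\label{sec:general}

We first describe the construction, then collect the facts about faces and subspaces that it needs, and finally prove Theorem~\ref{thm:upper}.

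\subsection{Construction}\label{sec:construction}

In \cite{RT} each inequality is responsible for one dimension. To use fewer inequalities we must let many be active at once. The difficulty is that subsets of an active set create faces too, and their dimensions must also lie in $I$. We therefore encode each element of $I$, apart from the largest few, by a word whose prefixes give better and better approximations to it from within $I$. A word will select $h$ inequalities, any $i$ of which produce the $i$th approximation.

Assume that $\min I=0$ and $\max I=n\ge4$. Let $J$ be the least integer with $2^{2^J}>n$, and set
\[
\ell_j=2J+2^j\quad(0\le j\le J),\qquad h=\ell_J,\qquad M=17h^5 .
\]
Let $Q$ be the power of two with $2Mh<Q\le4Mh$, and let $m=h\log Q$. Then
\begin{equation}\label{eq:parameters}
\log n<h\le4\log n,\qquad J\le\log h,\qquad M^2-1\ge4Qh^4 .
\end{equation}
Assume also that $|I|\ge m+4$, since smaller sets are covered by \cite{RT}. Let
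\[
I_\emptyset=I\cap[0,n-m-1],\qquad N=\max I_\emptyset\ge2 .
\]

\paragraph{A tree of approximations.}
To each word $u$ of length $|u|\le h$ over the alphabet $\{0,\dots,Q-1\}$ we assign a nonempty set $I_u$, starting from $I_\emptyset$ for the empty word. The \emph{children} of $u$ are the words $uc$ obtained by appending a letter $c$. With $\beta=1+1/(2M)$, put
\[
I_{uc}=\{d\in I_u:\ \beta^{c-1}\le\max I_u-d<\beta^c\}
\]
if $c\ge1$ and this set is nonempty, and put $I_{uc}=\{\max I_u\}$ otherwise. These sets cover $I_u$ because $\beta^{Q-1}\ge2^h>n$.

Write $D_u=\max I_u-\min I_u$, and for a child $w$ of $u$ write $\delta_w=\max I_u-\max I_w$. We have $\beta^c-\beta^{c-1}=\beta^{c-1}/(2M)$, and the sets $I_w$ that are not singletons lie in disjoint intervals. Hence
\begin{equation}\label{eq:tree}
2MD_w\le\delta_w\le D_u,\qquad \sum_{w\text{ child of }u}D_w\le D_u .
\end{equation}
Let $\W$ be the set of words of length $h$. For $a\in\W$ we get $D_a\le2^{-h}n<1$, so $I_a$ is a singleton. Thus the function
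\[
\Phi(i,a)=\max I_{a_1\dots a_i}\qquad(0\le i\le h,\ a\in\W)
\]
satisfies
\begin{equation}\label{eq:Phi}
\Phi(0,a)=N,\qquad \Phi(i,a)\in I_\emptyset,\qquad \{\Phi(h,a):a\in\W\}=I_\emptyset .
\end{equation}

\paragraph{Labels.}
For $0\le j<J$, the $j$th \emph{block} of $a\in\W$ is $a^j=(a_{\ell_j+1},\dots,a_{\ell_{j+1}})\in\R^{2^j}$. Fix a prime $p$ with $h<p\le2h$. For $0\le l\le h$, let $g^j_l$ be the vector $(1,l,l^2,\dots,l^{2^j-1})$ with each entry replaced by its residue in $\{0,\dots,p-1\}$. Any $2^j$ of $g_0^j,\dots,g_h^j$ are linearly independent over $\R$, since their determinant is a nonzero Vandermonde determinant modulo $p$. For $1\le l\le h$ define the \emph{label}
\[
v_l(a)=\Bigl(l;\ a_1,\dots,a_{\ell_0};\ \iprod{g_l^0}{a^0},\dots,\iprod{g_l^{J-1}}{a^{J-1}}\Bigr).
\]
Let $\sigma(a)=\{v_1(a),\dots,v_h(a)\}$ and $V=\bigcup_{a\in\W}\sigma(a)$. By \eqref{eq:parameters},
\begin{equation}\label{eq:count}
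|V|\le hQ^{2J+1}(hpQ)^J=(\log n)^{O(\log\log n)} .
\end{equation}

Call a function $F$ on $\{0,\dots,h\}\times\W$ \emph{representable} if there are subspaces $L_v$, $v\in V$, of a finite-dimensional real vector space such that
\[
\dim\bigcap_{v\in\tau}L_v=F(|\tau|,a)\qquad\text{for all }a\in\W,\ \tau\subseteq\sigma(a).
\]
The empty intersection is the whole space. We will show that $\Phi$ is representable, and then convert each $L_v$ into one quadratic inequality.

\subsection{Essential facts about faces and subspaces}

Consider a nonempty set $S=\{x: f_j(x)\le0,\ j=1,\dots,k\}$, where
\[
f_j(x)=\iprod{A_jx}{x}+\iprod{b_j}{x}+c_j,\qquad A_j\succeq0 .
\]
Let $\Lambda_j=\ker A_j\cap b_j^\perp$, and let $\alpha(x)=\{j:f_j(x)=0\}$ be the \emph{active set} of $x\in S$. The next lemma is standard; facial exposedness holds for all spectrahedra \cite{RG}.

\begin{lemma}\label{lem:faces}
The minimal face of $S$ containing $x$ has dimension $\dim\bigcap_{j\in\alpha(x)}\Lambda_j$. The signature of $S$ consists of these numbers, and so has at most $2^k$ elements. Moreover, $S$ is facially exposed.
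\end{lemma}
\begin{proof}
The relative interiors of the nonempty faces partition $S$ \cite[Theorem~18.2]{Rock}. The face $F$ with $x$ in its relative interior is parallel to the space of those $y$ for which $x\pm\varepsilon y\in S$ for small $\varepsilon>0$. For active $j$,
\[
f_j(x\pm\varepsilon y)=\pm\varepsilon\iprod{\nabla f_j(x)}{y}+\varepsilon^2\iprod{A_jy}{y},
\]
and both values are nonpositive exactly when $y\in\Lambda_j$. This proves the first two claims. If $x+y\in S$, then $\iprod{\nabla f_j(x)}{y}\le-\iprod{A_jy}{y}\le0$ for each active $j$, and the left side vanishes exactly when $y\in\Lambda_j$. Hence $\sum_{j\in\alpha(x)}\nabla f_j(x)$ exposes $F$.
\end{proof}

For an integer $e\ge0$ let $\psi_e(i)=\max\{e-i,0\}$. Call a function of $i\in\{0,\dots,h\}$ \emph{elementary} if it is a combination of $1,\psi_1,\dots,\psi_h$ with nonnegative integer coefficients.

\begin{lemma}\label{lem:algebra}
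Sums and products of representable functions are representable. Elementary functions are representable.
\end{lemma}
\begin{proof}
For sums take $L_v\oplus L_v'$. For products take $L_v\otimes L_v'$, the space of matrices with columns in $L_v$ and rows in $L'_v$. Both operations commute with intersection over $v\in\tau$. The constant $1$ is represented by $L_v=\R$ in $\R$. To represent $\psi_e$, work in the space of real polynomials of degree less than $e$, and let $L_v$ consist of those vanishing at the first entry $l$ of $v$.
\end{proof}

The next lemma shows that $2^j$ subspaces can test the contents of the $j$th block.

\begin{lemma}\label{lem:test}
Let $w$ be a word with $\ell_j<|w|\le\ell_{j+1}$, and let $t=2^j$. The following function is representable:
\[
T_w(i,a)=\begin{cases}
t-i&\text{if }i<t,\\
1&\text{if $i\ge t$ and $a_e=w_e$ for all $\ell_j<e\le|w|$},\\
0&\text{otherwise.}
\end{cases}
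\]
\end{lemma}
\begin{proof}
Let $s=|w|-\ell_j$, and consider the vectors
\[
\bar w=(w_{\ell_j+1},\dots,w_{|w|},0,\dots,0),\qquad \lambda=(1,\theta,\dots,\theta^{s-1},0,\dots,0)
\]
in $\R^t$. The determinant of $\lambda$ and any $t-1$ of $g^j_1,\dots,g^j_h$ is a polynomial in $\theta$. It is nonzero at $\theta=0$, where $\lambda=g_0^j$. Choose an integer $\theta\ge Q$ at which none of these polynomials vanishes. By uniqueness of expansions in base $\theta$, we have $\iprod{\lambda}{\bar w-a^j}=0$ exactly when $a_e=w_e$ for all $\ell_j<e\le|w|$.

Work in the space $\{(\xi,z)\in\R^t\times\R:\iprod{\lambda}{\xi}=z\iprod{\lambda}{\bar w}\}$. For $v=v_l(a)$, define $L_v$ by the further equation $\langle g^j_l,\xi\rangle=z\langle g^j_l,a^j\rangle$, which depends only on $v$. Let $\tau\subseteq\sigma(a)$ have $i$ elements. After substituting $\xi'=\xi-za^j$, the intersection over $\tau$ is described by
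\[
\iprod{\lambda}{\xi'}=z\iprod{\lambda}{\bar w-a^j},\qquad \langle g^j_l,\xi'\rangle=0\quad\text{for }v_l(a)\in\tau .
\]
If $i<t$, these are $i+1$ independent equations in $t+1$ unknowns. If $i\ge t$, they reduce to $\xi'=0$ and $z\iprod{\lambda}{\bar w-a^j}=0$.
\end{proof}

\begin{proposition}\label{prop:rep}
The function $\Phi$ is representable.
\end{proposition}
\begin{proof}
We work from the leaves of the tree towards the root, one block at a time. The tests $T_w$ give unwanted values when $i$ is small, so we carry a reserve of the functions $\psi_e$ with which to correct them.

Let $u*a$ be the word $a$ with its first $|u|$ letters replaced by $u$. For $|u|=\ell$ and an integer $\kappa\ge0$ define
\begin{equation}\label{eq:reserve}
\Phi_u^\kappa(i,a)=\Phi(\max\{i,\ell\},u*a)-\min I_u+2D_u\sum_{e=1}^{\ell}M^{\min\{\kappa,\ell-e\}}\psi_e(i).
\end{equation}
Then $\Phi^\kappa_\emptyset=\Phi$, and $\Phi_u^\kappa=0$ if $|u|=h$. For $i\le\ell$ the value $\Phi_u^\kappa(i,a)$ does not depend on $a$. Also,
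\begin{equation}\label{eq:size}
0\le\Phi_u^\kappa\le D_u+h(h+1)M^\kappa D_u\le2h^2M^\kappa D_u .
\end{equation}

\emph{Step 1: passing to a child.}
Let $w$ be a child of $u$. We claim that there is an elementary function $\varphi_w^\kappa$ with
\begin{equation}\label{eq:child}
\Phi_u^\kappa(i,a)=\Phi_w^\kappa(i,a)+\varphi_w^\kappa(i)\qquad\text{whenever $a$ begins with $w$.}
\end{equation}
Indeed, the first terms of \eqref{eq:reserve} for $u$ and $w$ differ by $\delta_w(\psi_{\ell+1}-\psi_\ell)$, where $\psi_0=0$. Hence $\Phi_u^\kappa-\Phi_w^\kappa$ is the constant $\min I_w-\min I_u\ge0$ plus an integer combination of $\psi_1,\dots,\psi_{\ell+1}$ that is independent of $a$. The coefficient of $\psi_e$ is at least
\[
\begin{cases}
\delta_w-2D_w&\text{if }e=\ell+1,\\
2D_u-\delta_w-2MD_w&\text{if }e=\ell,\\
2M^{\min\{\kappa,\ell-e\}}(D_u-MD_w)&\text{if }e<\ell.
\end{cases}
\]
All three are nonnegative by \eqref{eq:tree}.

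\emph{Step 2: passing through a block.}
We show by downward induction on $j$ that $\Phi_u^{2(J-j)}$ is representable whenever $|u|=\ell_j$. For $j=J$ this function is zero. Let $j<J$, fix $u$ of length $\ell_j$, and put $t=2^j$ and $\kappa=2(J-j-1)$. With $w$ ranging over words that begin with $u$, define
\[
G=\sum_{\ell_j<|w|\le\ell_{j+1}}T_w\,\varphi_w^\kappa+\sum_{|w|=\ell_{j+1}}T_w\,\Phi_w^\kappa .
\]
This function is representable by the induction hypothesis and Lemmas~\ref{lem:algebra} and~\ref{lem:test}.

If $i\ge t$, only the prefixes $w$ of $u*a$ contribute to $G(i,a)$, and for them $w*a=u*a$. Applying \eqref{eq:child} along these prefixes gives $G(i,a)=\Phi_u^\kappa(i,a)$.

If $i<t$, neither $G(i,a)$ nor $\Phi_u^\kappa(i,a)$ depends on $a$. By \eqref{eq:child} and \eqref{eq:size}, a word $w$ with parent $w'$ contributes in total at most $2th^2M^\kappa D_{w'}$ to $G(i,a)$. Each parent has $Q$ children, and the parents have $t$ possible lengths. For each length the numbers $D_{w'}$ sum to at most $D_u$, by \eqref{eq:tree}. Therefore both $G(i,a)$ and $\Phi_u^\kappa(i,a)$ lie in $[0,\Gamma]$, where $\Gamma=2Qh^4M^\kappa D_u$.

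It follows that $\gamma=\Phi_u^\kappa-G$ is an integer function of $i$ alone, vanishes for $i\ge t$, and satisfies $|\gamma|\le\Gamma$. Thus
\[
\gamma=\sum_{e=1}^t\bigl(\gamma(e-1)-2\gamma(e)+\gamma(e+1)\bigr)\psi_e,
\]
with coefficients of absolute value at most $4\Gamma$. On the other hand, $\Phi_u^{\kappa+2}-\Phi_u^\kappa$ is elementary by \eqref{eq:reserve}. For $e\le t$ we have $\ell_j-e\ge2J\ge\kappa+2$, so its coefficient of $\psi_e$ equals $2D_uM^\kappa(M^2-1)$. By \eqref{eq:parameters} this is at least $4\Gamma$. Hence $\Phi_u^{\kappa+2}-G$ is elementary, and $\Phi_u^{\kappa+2}$ is representable.

\emph{Step 3: the first $\ell_0$ letters.}
Let $|u|=\ell_0$. By \eqref{eq:child}, the function $\Phi(i,u*a)$ is $\Phi_u^{2J}(i,a)$ plus an elementary function, so it is representable. Its value at $i=0$ is $N$, so we may take the ambient space to be $\R^N$ for every $u$. Each label $v$ records a word $u$ of length $\ell_0$; take $L_v$ from the representation belonging to that $u$. All labels in $\sigma(a)$ record the same $u$, and $u*a=a$ for it. These subspaces therefore represent $\Phi$.
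\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Taking a direct sum with $\R^{\min I}$ shifts a signature by $\min I$ and needs no new inequalities, so we may assume $\min I=0$. The bound $|I|-1$, together with (i) and (iii), is \cite[Theorem~1.1]{RT}. It suffices if $\max I<4$ or $|I|\le m+3$. We may thus work in the setting of Section~\ref{sec:construction}. By Lemma~\ref{lem:faces} and \eqref{eq:count}, it is enough to realise $I$ by a compact subset of $\R^n$ using $|V|+3m$ inequalities or fewer.

Let $L_v\subseteq\R^N$ represent $\Phi$. Identify $\W$ with $\{0,1\}^m$ by writing each letter in binary. For a label $v$ with first entry $l$, the condition $v_l(a)=v$ is a system of linear equations in the bits of $a$. Let $H_v\subseteq\R^m$ be its set of real solutions. This is a nonempty affine subspace, and $a\in\{0,1\}^m$ lies in $H_v$ exactly when $v\in\sigma(a)$.

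Write $x=(\xi,\zeta,y)\in\R^m\times\R^{n-m-N}\times\R^N$, noting that $n-m-N\ge1$. For small $\varepsilon\in(0,1)$ consider the system
\begin{align}
\|x\|^2\pm\tfrac12(\xi_i^2-\xi_i)&\le m+\varepsilon&&(1\le i\le m),\label{eq:guard}\\
\|\xi\|^2+\|\zeta\|^2-\tfrac12\dist(\xi,H_v)^2+\tfrac12\dist(y,L_v)^2&\le m&&(v\in V).\label{eq:main}
\end{align}
The $2m$ inequalities \eqref{eq:guard} are strictly convex and imply $\|x\|^2\le m+\varepsilon$. Inequality \eqref{eq:main} is convex, and its space $\Lambda$ is $\{0\}\times\{0\}\times L_v$. The origin satisfies all these inequalities strictly.

Suppose that $x$ is feasible and \eqref{eq:main} is active for $v$. Then $\|x\|^2\ge m+\frac12\dist(\xi,H_v)^2$, so \eqref{eq:guard} gives
\[
\dist(\xi,H_v)^2+|\xi_i^2-\xi_i|\le2\varepsilon\qquad(1\le i\le m).
\]
There are only finitely many distances $\dist(a,H_v)$ with $a\in\{0,1\}^m$ and $v\in V$. Hence, if $\varepsilon$ is small enough, $\xi$ has a unique nearest point $a\in\{0,1\}^m$, and $a\in H_v$. Fix such an $\varepsilon$. The labels active at any feasible point then lie in a single set $\sigma(a)$. By Lemma~\ref{lem:faces} and \eqref{eq:Phi}, every face has dimension in $I_\emptyset\cup\{n\}$.

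Conversely, let $a\in\{0,1\}^m$ and choose $\zeta$ with $\|a\|^2+\|\zeta\|^2=m$. The point $(a,\zeta,0)$ is feasible and its active set is exactly $\sigma(a)$. Its minimal face has dimension $\Phi(h,a)$. The signature of \eqref{eq:guard}--\eqref{eq:main} is therefore $I_\emptyset\cup\{n\}$.

There remain at most $m$ elements $d\in I$ with $N<d<n$. As in \cite{RT}, we create them by cutting off disjoint caps. Since $N\ge2$, we can choose distinct points $p_d=(0,0,y_d)$ with $\|p_d\|^2=m+\varepsilon$. The inequalities \eqref{eq:main} are strict on $[0,p_d]$, and \eqref{eq:guard} are strict on $[0,p_d)$. Choose $d$-dimensional subspaces $E_d\subseteq p_d^\perp$, and for small $\eta>0$ add the inequalities
\begin{equation}\label{eq:cap}
\iprod{p_d}{x}+\eta\dist(x,E_d)^2\le m+\varepsilon .
\end{equation}
The space $\Lambda$ of \eqref{eq:cap} is $E_d$. If $\|x\|^2\le m+\varepsilon$ and \eqref{eq:cap} is active or violated at $x$, then $\|x-p_d\|^2\le2\eta(m+\varepsilon)$. For small $\eta$ these neighbourhoods of the points $p_d$ are disjoint, avoid the origin, and contain no point at which some inequality \eqref{eq:main} is active. So the dimensions found above survive, and a point at which \eqref{eq:cap} is active has a minimal face of dimension $d$ or $0$. Finally, \eqref{eq:cap} is the only active inequality at some point of $(0,p_d)$, so $d$ does occur.
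\end{proof}

\section{Optimal realisations and lower bounds}\label{sec:optimal}

The notation of Section~\ref{sec:construction} is not used in this section.

\subsection{Signatures of the semidefinite cones}

\begin{theorem}\label{thm:psd}
For every integer $d\ge1$,
\[
q\bigl(\{i^2:0\le i\le d\}\bigr)=q\bigl(\{i(i+1)/2:0\le i\le d\}\bigr)=\lceil\log(d+1)\rceil .
\]
\end{theorem}
\begin{proof}
Let $k=\lceil\log(d+1)\rceil$. Lemma~\ref{lem:faces} shows that $k$ inequalities are necessary. For sufficiency we use a matrix version of the binary construction of \cite[Section~3.1]{RT}. Partition $\{1,\dots,d\}$ into sets $P_1,\dots,P_k$ with $|P_j|=2^{j-1}$ for $j<k$. Then $1\le|P_k|\le2^{k-1}$, so the subset sums of the sizes are exactly $0,\dots,d$. On real $d\times d$ matrices impose
\[
\sum_{(r,s):\ r\in P_j\text{ or }s\in P_j}X_{rs}^2\le1\qquad(1\le j\le k).
\]
Every $\tau\subseteq\{1,\dots,k\}$ is an active set: take a diagonal $0$--$1$ matrix with a single $1$ in each $P_j$, $j\in\tau$, and no others. The space $\bigcap_{j\in\tau}\Lambda_j$ consists of the matrices supported on a principal submatrix of order $i=d-\sum_{j\in\tau}|P_j|$. Its dimension is $i^2$. If we work with symmetric matrices instead, its dimension is $i(i+1)/2$.
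\end{proof}

\subsection{Subsets of active sets}

A subset of an active set need not be an active set. The following lemma shows that, up to a small error in dimension, we may nevertheless argue as if it were.

Let $S\subseteq\R^n$ have nonempty interior and be defined by $k\ge1$ convex quadratics $f_j$, none identically zero. Let $K$ be the set of codimensions of its nonempty faces. For $\tau\subseteq\{1,\dots,k\}$ put
\[
r(\tau)=\dim\sum_{j\in\tau}\range A_j,\qquad N_\tau=\bigcap_{j\in\tau}\ker A_j .
\]
The function $r$ is nondecreasing and \emph{submodular}: the increment $r(\tau\cup\{j\})-r(\tau)$ does not increase as $\tau$ grows. Call $\tau$ \emph{admissible} if $\dist(r(\tau),K)\le4k^2$.

\begin{lemma}\label{lem:hereditary}
For each $d\in K$ there is a set $\sigma$ such that $|r(\sigma)-d|\le4k^2$ and every subset of $\sigma$ is admissible.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:faces}, a point with active set $\tau$ has a minimal face of codimension between $r(\tau)$ and $r(\tau)+k$. Let $x$ have a minimal face of codimension $d$, and let $\alpha=\alpha(x)$. Let $x^0$ be an interior point of $S$. A convex quadratic with a local maximum is constant, so $f_j(x^0)<0$ for all $j$.

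Let $Y_0$ consist of the vectors of $N_\alpha^\perp$ orthogonal to $\nabla f_j(x)$ and $\nabla f_j(x^0)$ for all $j\in\alpha$. Write $P(y)=(\iprod{A_jy}{y})_{j\in\alpha}$. Choose a maximal list $y_1,\dots,y_s\in Y_0$ such that the $P(y_i)$ are linearly independent and $\iprod{A_jy_i}{y_{i'}}=0$ for all $j\in\alpha$ and $i\ne i'$. Then $s\le k$, so
\[
Y=\{y\in Y_0:\iprod{A_jy_i}{y}=0\text{ for all }j\in\alpha,\ i\le s\}
\]
has codimension at most $k^2+2k$ in $N_\alpha^\perp$. By maximality, $P(Y)$ lies in the span of the $P(y_i)$. For $\tau\subseteq\alpha$, the number $r(\tau)$ is the codimension of $N_\tau\cap N_\alpha^\perp$ in $N_\alpha^\perp$. Consequently, for $\tau,\tau'\subseteq\alpha$,
\begin{equation}\label{eq:close}
Y\cap N_\tau=Y\cap N_{\tau'}\quad\Longrightarrow\quad|r(\tau)-r(\tau')|\le k^2+2k .
\end{equation}

For $0<\varepsilon<1$ the point $x^\varepsilon=x+\varepsilon(x^0-x)$ satisfies all inequalities strictly. For $z\in\R^s_+$ and $y\in Y$ put $p(z,y)=x^\varepsilon+\sum_i\sqrt{z_i}\,y_i+y$. The gradients are affine, so the orthogonality conditions give
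\begin{equation}\label{eq:split}
f_j(p(z,y))=f_j(x^\varepsilon)+\sum_iz_iP_j(y_i)+P_j(y)\qquad(j\in\alpha).
\end{equation}
If these values are nonpositive, then $\sum_{j\in\alpha}P_j(p(z,y)-x^\varepsilon)\le-\sum_{j\in\alpha}f_j(x^\varepsilon)$, which tends to zero with $\varepsilon$. The matrix $\sum_{j\in\alpha}A_j$ is positive definite on $N_\alpha^\perp$, so all such points $p(z,y)$ tend uniformly to $x$. Fix $\varepsilon$ so small that they all satisfy the inequalities outside $\alpha$ strictly.

Fix $z$ with positive entries such that $p(z,0)\in S$. Among all $y\in Y$ with $p(z,y)\in S$, choose one whose active set $\sigma\subseteq\alpha$ is largest. Suppose $0\ne y'\in Y\cap N_\sigma$. Moving $y$ in the direction $y'$ keeps $\sigma$ active and makes some $f_j$ with $j\in\alpha$ tend to infinity. It therefore produces a feasible point with a larger active set, which is impossible. Hence $Y\cap N_\sigma=\{0\}=Y\cap N_\alpha$, and \eqref{eq:close} gives $|r(\sigma)-d|\le k^2+3k\le4k^2$.

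Now let $\tau\subseteq\sigma$, and let $\tau'$ be the set of $j\in\sigma$ for which $P_j$ vanishes on $Y\cap N_\tau$. Then $Y\cap N_{\tau'}=Y\cap N_\tau$. A real vector space is not a finite union of proper subspaces, so some $y'\in Y\cap N_\tau$ has $P_j(y')>0$ for all $j\in\sigma\setminus\tau'$. Write $P(y')=\sum_i\lambda_iP(y_i)$. By \eqref{eq:split}, for small $\eta>0$ the point $p(z-\eta\lambda,y)$ is feasible and has active set $\tau'$. Thus $\dist(r(\tau'),K)\le k$, and $\tau$ is admissible by \eqref{eq:close}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The codimensions in our example are written in a large base and have a head and a tail. The head stores a word $a$. The tail can be produced only by many inequalities acting together, and the location of its nonzero digits reveals $a$. This will force any $16i$ suitably sampled inequalities to reveal, with probability at least $1/2$, the first $i$ letters of $a$. That is impossible if there are too few inequalities.

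\begin{proof}
\emph{Step 1: the signature.}
Let $t$ be a large integer, $\kappa=t^2$ and $B=2^{4\kappa}$. Let $b$ be a prime with $t^t\le b\le2t^t$. For $a\in\{0,\dots,b-1\}^t$ and $1\le i\le2t$ define
\[
c_{2i-1}(a)=(a_1+a_2i+\dots+a_ti^{t-1})\bmod b,\qquad c_{2i}(a)=b-1-c_{2i-1}(a).
\]
This is a Reed--Solomon code together with its reflection. Distinct polynomials of degree less than $t$ agree at fewer than $t$ points, so
\begin{equation}\label{eq:code}
a'\ne a\quad\Longrightarrow\quad c_j(a')>c_j(a)\text{ for at least $t$ indices }j\in\{1,\dots,4t\}.
\end{equation}
Put $s_1=t$, $h_j=\kappa^2s_j+1$, $s_{j+1}=s_j+h_j$, and $m=bs_{4t+1}$.

Divide the positions $1,\dots,m$, in order, into $t$ \emph{head segments} of length $b$, followed by $4t$ \emph{tail segments}. The $j$th tail segment consists of $b$ consecutive \emph{windows} of length $h_j$. Positions within a head segment, and windows within a tail segment, are numbered from $0$. A string $X\in\{0,1\}^m$ \emph{has head $a$} if
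\begin{itemize}
\item for each $i$, its $i$th head segment contains a single $1$, at position $a_i$;
\item for each $j$, its $j$th tail segment vanishes outside window $c_j(a)$.
\end{itemize}
The contents of the selected windows are arbitrary. Call a string \emph{valid} if it has some head or is zero. With $\omega_e=B^{m+1-e}$, let
\[
K=\Bigl\{\sum_eX_e\omega_e:X\text{ valid}\Bigr\},\qquad n_t=\max K,\qquad I=\{n_t-d:d\in K\}.
\]
Since $s_{j+1}\le t^5s_j$, we have $m\le2t^{21t+1}$. Hence $\log n_t\le4t^2(m+1)\le t^{22t}$ for large $t$.

Take a system of $k=q(I)$ inequalities realising $I$, and restrict it to the affine hull of its solution set. By minimality no function becomes identically zero, so Lemma~\ref{lem:hereditary} applies with this $K$. We will prove that
\begin{equation}\label{eq:goal}
\log k\ge\tfrac1{48}\log b\,\ln t .
\end{equation}
The right side is less than $\kappa$ for large $t$, so we may assume $k<2^\kappa$.

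\emph{Step 2: reading strings from ranks.}
For admissible $\tau$, let $X(\tau)$ be a valid string whose value is within $4k^2$ of $r(\tau)$. Write $X\equiv_eX'$ if two strings agree in their first $e$ positions. Since $B>20k^3$, we have $\sum_{e'>e}\omega_{e'}+8k^2<\omega_e/(2k)$. Hence, for admissible $\rho$ and $\tau$,
\begin{equation}\label{eq:gap}
|r(\rho)-r(\tau)|<\frac{\omega_e}{2k}\ \text{ if }X(\rho)\equiv_eX(\tau),\qquad
|r(\rho)-r(\tau)|>\frac{\omega_e}{2}\ \text{ otherwise.}
\end{equation}
In the second case the lexicographically larger string has the larger rank. In particular $X(\tau)$ is unique, $X(\emptyset)=0$, and $X(\tau)$ is lexicographically nondecreasing in $\tau$.

Let $\sigma$ be a set all of whose subsets are admissible. For $\rho\subseteq\sigma$ define
\[
\cl_e(\rho)=\{v\in\sigma:r(\rho\cup\{v\})-r(\rho)<\omega_e/(2k)\}.
\]
This set contains $\rho$ and, by submodularity, grows with $\rho$. The following hold for $\rho\subseteq\tau\subseteq\sigma$.
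\begin{enumerate}
\item $X(\rho)\equiv_eX(\tau)$ if and only if $\tau\subseteq\cl_e(\rho)$.
\item If $X(\rho)$ and $X(\tau)$ first differ at position $e$, then $X(\tau)_e=1$, and every $v\in\tau\setminus\cl_e(\rho)$ satisfies $X(\rho\cup\{v\})\equiv_eX(\tau)$.
\item If $X(\tau)$ has at most $s$ ones in its first $e$ positions, then $\tau\subseteq\cl_e(\rho')$ for some $\rho'\subseteq\tau$ with $|\rho'|\le s$.
\end{enumerate}
For (i), note that $r(\tau)-r(\rho)$ lies between the maximum and the sum of the increments $r(\rho\cup\{v\})-r(\rho)$, $v\in\tau$, and apply \eqref{eq:gap}. For (ii), the string $X(\rho\cup\{v\})$ lies lexicographically between $X(\rho)$ and $X(\tau)$, and by (i) it differs from $X(\rho)$ within the first $e$ positions. For (iii), start from the empty set and apply (i) and (ii) repeatedly. Each added element moves the first difference past another $1$ of $X(\tau)$.

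\emph{Step 3: a distribution on inequalities for each head.}
Fix a head $a$. The number of subsets of $\{1,\dots,k\}$ of size at most $\kappa s_j$ is at most $(k+1)^{\kappa s_j}<2^{h_j}$. We can therefore fill window $c_j(a)$ of the $j$th tail segment with a pattern that does not occur there in $X(\rho)$ for any admissible $\rho$ with $|\rho|\le\kappa s_j$. Doing so for each $j$ gives a string $X_a$ with head $a$. Lemma~\ref{lem:hereditary} provides a set $\sigma_a$ with $X(\sigma_a)=X_a$, all of whose subsets are admissible. It is nonempty because $X_a\neq0$. We take closures inside $\sigma_a$.

Fix $j$, and let $e$ be the last position of window $c_j(a)$ in the $j$th tail segment. Call $\tau\subseteq\sigma_a$ \emph{$j$-light} if $X(\tau)$ has at most $s_j$ ones in its first $e$ positions. The set $\sigma_a$ is not a union of $\kappa$ or fewer $j$-light sets. Otherwise, the union $\rho$ of the subsets supplied by (iii) would satisfy $|\rho|\le\kappa s_j$ and $\cl_e(\rho)=\sigma_a$. By (i) we would have $X(\rho)\equiv_eX_a$, contrary to the choice of $X_a$.

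Start with $U=\sigma_a$. As long as $U$ is nonempty and some $j$-light set contains at least half of $U$, delete that set from $U$. Since $k<2^\kappa$, there are at most $\kappa$ deletions. By the previous paragraph, the process ends with a nonempty set $U_j$, of which each $j$-light set contains less than half. Let $\mu_a$ be the average of the uniform distributions on $U_1,\dots,U_{4t}$. We claim that
\begin{equation}\label{eq:robust}
\mu_a(\tau)\le\tfrac78\qquad\text{if $\tau\subseteq\sigma_a$ and $X(\tau)$ does not have head $a$.}
\end{equation}
If $X(\tau)=0$, then $\tau$ is $j$-light for all $j$. If $X(\tau)$ has head $a'$ and $c_j(a')>c_j(a)$, then its ones up to position $e$ lie in the head and the first $j-1$ tail segments. There are at most $t+h_1+\dots+h_{j-1}=s_j$ of them, so $\tau$ is $j$-light. By \eqref{eq:code}, in either case $\tau$ misses at least half of $U_j$ for at least a quarter of the indices $j$. This proves \eqref{eq:robust}.

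\emph{Step 4: entropy.}
Choose $a$ uniformly at random. Given $a$, choose $v_1,v_2,\dots$ independently from $\mu_a$, and let $\rho_N=\{v_1,\dots,v_N\}$. Suppose that $X(\rho_N)$ first differs from $X_a$ at a head position $e$. By (i), the string $X(\cl_e(\rho_N))$ does not have head $a$. By \eqref{eq:robust} and (ii), the next sample moves the first difference past $e$ with conditional probability at least $1/8$.

The first difference never moves backwards and always occurs at a $1$ of $X_a$. The first $i$ head segments contain $i$ ones, so the expected number of samples until they are correct is at most $8i$. By Markov's inequality, the string $X(\rho_{16i})$ shows $a_i$ correctly with probability at least $1/2$. This string is a function of the samples alone. Writing $H$ for Shannon entropy, Fano's inequality \cite{CT} gives
\begin{equation}\label{eq:fano}
H(a_i\mid v_1,\dots,v_{16i})\le1+\tfrac12\log b\le\tfrac23\log b .
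\end{equation}

We finish with the argument of \cite{PET,RYH}. Put $\eta(N,i)=H(v_1,\dots,v_N\mid a_1,\dots,a_i)/N$. Given $a_1,\dots,a_i$, the samples are exchangeable. The terms in the chain rule for their entropy are therefore nonincreasing, and so $\eta(N,i)$ is nonincreasing in $N$. By the symmetry of mutual information and \eqref{eq:fano},
\[
\eta(16i,i-1)-\eta(16i,i)=\frac{\log b-H(a_i\mid a_1,\dots,a_{i-1},v_1,\dots,v_{16i})}{16i}\ge\frac{\log b}{48i}.
\]
Summing over $i$ and using $\eta(16i,i)\ge\eta(16(i+1),i)\ge0$, we obtain
\[
\log k\ge\eta(16,0)\ge\sum_{i=1}^t\frac{\log b}{48i},
\]
which implies \eqref{eq:goal}.

Given a large $n$, take the largest $t$ with $t^{22t}\le\log n$. Then $I\subseteq\{0,\dots,n\}$, while $\log b\ge t\log t=\Omega(\log\log n)$ and $\ln t=\Omega(\log\log\log n)$. The theorem follows from \eqref{eq:goal}.
\end{proof}

\section{Conclusions and open problems}\label{sec:open}

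For large $n$ we have shown that
\[
(\log n)^{c\log\log\log n}\le\max_{\emptyset\ne I\subseteq\{0,\dots,n\}}q(I)\le(\log n)^{C\log\log n}.
\]
By taking a Schur complement, a convex quadratic inequality in $n$ variables becomes a linear matrix inequality of order at most $n+1$. Every signature in $\{0,\dots,n\}$ is therefore realised by a spectrahedron with matrices of order $n^{1+o(1)}$, compared with the order $O(n^2)$ that follows from \cite{RT}. Three questions remain open.

\renewcommand{\theenumi}{\arabic{enumi}.}
\begin{enumerate}
\item The two exponents above do not match. What is the correct order of the exponent?
\item Can zero together with the first $k$ primes be realised by $O(\log k)$ inequalities? By Lemma~\ref{lem:faces} this would be optimal.
\item Our upper bound depends on the diameter of $I$. Can $q(I)$ be computed, or well approximated, efficiently for each individual $I$?
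\end{enumerate}

\end{document}
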